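\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]

\newcommand{\eps}{\epsilon}
\newcommand{\re}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cQ}{\mathcal{Q}}

\begin{document}

\title{Efficient, Differentially Private Estimators in Irregular Models:\\
Limit Experiments and a Lindeberg Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In smooth parametric models, a differentially private estimator can match the
maximum likelihood estimator. We determine what happens without smoothness. For
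any model of i.i.d.\ data and any bounded privacy levels $\eps_n$, we identify
the limit of the set of all private procedures on a finite set of nearby
hypotheses. It is described by a L\'evy measure of the likelihood ratios, taken
at scale $\eps_n$.

There are two consequences for finite-dimensional models. The limit gives the
exact asymptotic minimax risk, and we construct an estimator that attains it.
Moreover, privacy has no asymptotic cost if and only if the log-likelihood
ratios satisfy Lindeberg's condition at scale $\eps_n$. For fixed $\eps$, this
happens exactly when the limit experiments of the model are Gaussian.
\end{abstract}

\section{Introduction}

Differential privacy \cite{DMNS06} requires that no single observation have
much effect on the result of an analysis. A statistician who adopts it will
want to know how much accuracy she gives up. Smith \cite{Smith08} showed that
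the loss can be asymptotically zero. In a smooth parametric model, a noisy
average of bias-corrected maximum likelihood estimates is efficient as long as
$\eps_n\gg n^{-1/6}$.

This raises two questions. For exactly which models, and which $\eps_n$, is
privacy free? When it is not free, what is the best that a private estimator
can do? In classical statistics, such questions are settled by passing to a
\emph{limit experiment} \cite{LeCam86}. That theory covers smooth models, and
also models with jumps, cusps or unknown endpoints, in which the Fisher
information is infinite or undefined \cite{IH81}. In this paper we develop its
private counterpart and use it to answer both questions.

\paragraph{Privacy and Efficiency}
Smith's theorem has been extended to asymptotically normal statistics
\cite{Smith11}, to robust M-estimators \cite{AM21} and to synthetic data
\cite{AC20}. For exponential families, $\eps_n\gg n^{-1/2}$ is known to be
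enough (see, for example, \cite{AP26}). These results give sufficient
conditions, in settings where the non-private estimator is asymptotically
normal.

A second line of work treats more general models, but loses constant or
logarithmic factors. The closest to ours is that of Canonne, Kamath, McMillan,
Smith and Ullman \cite{CKMSU19}. They found the private sample complexity of
every simple hypothesis test up to a constant, by truncating the log-likelihood
ratio at about $\eps$. Estimation is studied in the same spirit in
\cite{MSU22,ADHLR24}. Bounds of this kind cannot tell whether privacy is free.
Exact optimality is known for particular problems, such as binomial tests
\cite{AS18}. Steinberger \cite{Ste23} developed an efficiency theory for
regular models under the different constraint of \emph{local} privacy.

\paragraph{Our Contribution}
Our main result, Theorem~\ref{thm:limit}, describes all limits of private
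procedures on finitely many hypotheses. It assumes no smoothness, common
support or contiguity. Observations whose log-likelihood ratios are much
smaller than $\eps_n$ combine into a Gaussian vector, which may be used freely.
The others form a Poisson process if $\eps_n$ has a positive limit, and a
signal in white noise if $\eps_n\to0$. Privacy survives as a Lipschitz
condition on this second part. The description is an analogue of the
decomposition of infinitely divisible experiments \cite{LeCam86,JMS85}.

For models of finite metric dimension, we deduce the exact minimax risk
(Theorem~\ref{thm:minimax}) and a necessary and sufficient condition for
privacy to be free (Theorem~\ref{thm:free}). When the condition holds, one
private release reproduces the distribution of every estimator. To our
knowledge, none of these three results was known. Some instances, proved in
Section~\ref{sec:ex}, are the following.
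\begin{itemize}
\item In regular models, privacy is free if and only if $\eps_n\sqrt n\to\infty$.
\item For the location of a cusp $e^{-|x|^\kappa}$ with $0<\kappa<1/2$, it is
free if and only if $\eps_n n^{\kappa/(1+2\kappa)}\to\infty$.
\item For the endpoint of an exponential or uniform distribution, it is not
free at any fixed $\eps$, however large.
\item For the location of the density $xe^{-x}$ and $\eps_n=n^{-a}$, where
$0\le a<1/2$, the best private estimator has efficiency exactly $1-2a$.
\end{itemize}
All our lower bounds also hold for $(\eps_n,\delta_n)$-privacy with
$\delta_n=o(\eps_n)$. We make no claims about running time. In general the
minimax risk is the value of an optimization problem in the limit experiment,
and we find it in closed form only in examples.

\section{Definitions}

A model is a family $\{P_\theta:\theta\in\Theta\}$ of distributions on a
standard Borel space $\cX$. It may depend on $n$. The privacy levels $\eps_n$
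are positive and bounded, and constants $c,C>0$ may depend on $\sup_n\eps_n$.
All our arguments apply along any sequence of sample sizes that tends to
infinity. We write $P\psi$ for $\int\psi\,dP$, and $MP^n$ for the law of the
output of a randomized algorithm $M$ on $n$ independent draws from $P$.

\paragraph{Differential Privacy}
Data sets in $\cX^n$ are \emph{neighbors} if they differ in one entry.

\begin{definition}
$M$ is \emph{$(\eps,\delta)$-private} if
$\Pr(M(x)\in S)\le e^\eps\Pr(M(x')\in S)+\delta$ for all neighbors $x,x'$ and
all events $S$. It is \emph{$\eps$-private} if this holds with $\delta=0$.
\end{definition}

We identify a test with its rejection probability $\varphi(x)$. The following
standard device removes lower-order terms from a privacy guarantee.

\begin{lemma}\label{lem:slack}
Let $M_n$ take values in a fixed finite set $\cA$ and be
$(\eps_n',\delta_n)$-private, where $\eps_n'=(1+o(1))\eps_n$ and
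$\delta_n=o(\eps_n)$. Then some $\eps_n$-private algorithm is within $o(1)$ of
$M_n$ in total variation, uniformly over inputs.
\end{lemma}

\begin{proof}
We may assume $\eps_n'\ge\eps_n$. With probability $\gamma_n$, replace the
output by a uniform element of $\cA$. If $q,q'$ are the resulting probabilities
of an output on two neighbors, then
\[
q-q'\le(e^{\eps_n'}-1)(q'-\gamma_n/|\cA|)+\delta_n
\le(e^{\eps_n}-1)q'+o(\eps_n)-\eps_n\gamma_n/|\cA| .
\]
Let $\gamma_n\to0$ slowly enough.
\end{proof}

Each of our lower bounds reduces to algorithms with finitely many outputs, so
this lemma extends it to $\delta_n=o(\eps_n)$.

\paragraph{Distances and Dimension}
Put $\eps_*=\min\{\eps,1/2\}$. For finite measures $\mu,\nu$ with densities
$p,q$, define
\[
\Delta(\mu,\nu)=\int\frac{(p-q)^2}{p+q},\qquad
D_\eps(\mu,\nu)=\int|p-q|\min\Big\{\frac{|p-q|}{p+q},\ \eps_*\Big\}.
\]
The first integrand lies between $(\sqrt p-\sqrt q)^2$ and twice that. Hence
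$\TV(P^n,Q^n)\le\sqrt{n\Delta(P,Q)}$, and $\TV(P^n,Q^n)\to1$ if
$n\Delta(P,Q)\to\infty$. The quantity $D_\eps$ is a variant of the one in
\cite{CKMSU19}. It satisfies
\begin{align}
\eps_*\Delta(\mu,\nu)\le D_\eps(\mu,\nu)&\le\min\{\Delta(\mu,\nu),\ \eps\|\mu-\nu\|_1\},\label{eq:D1}\\
D_\eps(\mu,\nu)&\le 8D_\eps(\mu,\rho)+8D_\eps(\rho,\nu),\label{eq:D2}\\
D_\eps(P,Q)&\ge \TV(P,Q)\min\{\TV(P,Q)/2,\ \eps_*\}.\label{eq:D3}
\end{align}
The first line is immediate. For the second, the integrand grows as $q$ moves
away from $p$, and replacing either argument by $(p+q)/2$ divides it by at most
$8$. For the third, the set on which $|p-q|\ge(p+q)\TV(P,Q)/2$ carries at least
half of $\int|p-q|$.

We set $d_n(\theta,\theta')^2=nD_{\eps_n}(P_\theta,P_{\theta'})$.

\begin{definition}\label{def:dim}
The model has \emph{finite dimension} if for every $r>0$ there are $A,b$ with
the following property. For all $n$ and all $K\ge1$, a $d_n$-ball of radius $K$
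contains at most $AK^b$ points at mutual $d_n$-distance at least $r$.
\end{definition}

\paragraph{Poisson Samples}
Let $\Poi(\nu)$ be the law of the Poisson process with finite intensity $\nu$,
and let $\E_\nu$ be its expectation. Two finite configurations of points are
\emph{neighbors} if one arises from the other by adding, deleting or moving a
point. Put $n^\pm=n\pm n^{2/3}$.

\begin{lemma}\label{lem:poi}
For every $\eps$-private $M$ on $\cX^n$, there is an $\eps$-private $M'$ on
configurations with $\TV(MP^n,M'\Poi(n^+P))=o(1)$. For every $\eps$-private
$M'$, there is an $\eps$-private $M$ with $\TV(MP^n,M'\Poi(n^-P))=o(1)$. The
errors are uniform in $P$ and in the algorithm.
\end{lemma}

\begin{proof}
Given a configuration, pad it to size at least $n$ with copies of a fixed
point, and run $M$ on a uniformly random ordered selection of $n$ points. The
selections from two neighbors can be coupled to differ in at most one entry.
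Conversely, draw $N$ from the Poisson law with mean $n^-$ and run $M'$ on the
first $\min\{N,n\}$ entries. Each simulation is exact unless the Poisson count
falls on the wrong side of $n$.
\end{proof}

The next lemma is a Poisson version of the lower bound in \cite{CKMSU19}.

\begin{lemma}\label{lem:compare}
If $\varphi$ is an $\eps$-private test on configurations and
$D=D_\eps(\mu,\nu)$, then
\[
\E_\mu\varphi\le e^{CD}(\E_\nu\varphi)^{1/2}
\qquad\text{and}\qquad
|\E_\mu\varphi-\E_\nu\varphi|\le C\sqrt D .
\]
Consequently $\TV(MP_\theta^n,MP_{\theta'}^n)\le Cd_n(\theta,\theta')+o(1)$,
uniformly over $\theta,\theta'$ and $\eps_n$-private $M$.
\end{lemma}

\begin{proof}
Let $S=\{|p-q|\le\eps_*(p+q)\}$. Let $\rho$ equal $\mu$ on $S$ and $\nu$ off
$S$, so that $\|\mu-\rho\|_1\le D/\eps_*$. Adding an independent Poisson
process of total mass $t$ changes $\log\E\varphi$ by at most $(e^\eps-1)t$,
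because each point changes $\varphi$ by a factor of at most $e^\eps$. Comparing
$\mu$ and $\rho$ with $\mu\wedge\rho$ gives
$\E_\mu\varphi\le e^{CD}\E_\rho\varphi$.

On $S$ we have $p+q\le4q$. So the density of $\Poi(\rho)$ with respect to
$\Poi(\nu)$ has second moment $\exp\int_S(p-q)^2/q\le e^{4D}$. By
Cauchy--Schwarz, $\E_\rho\varphi\le e^{2D}(\E_\nu\varphi)^{1/2}$ and
$|\E_\rho\varphi-\E_\nu\varphi|\le(e^{4D}-1)^{1/2}$. This proves the first
bound. By symmetry it also proves the second, in which we may assume $D\le1$.
The last claim follows from Lemma~\ref{lem:poi}.
\end{proof}

\paragraph{Experiments}
A finite experiment is a list of laws $(Q_1,\dots,Q_k)$. Its \emph{Hellinger
transform} maps a probability vector $\alpha$ to $\int\prod_iq_i^{\alpha_i}$,
where $0^0=1$. We use the following classical fact.

\begin{lemma}[\cite{LeCam86,Tor91}]\label{lem:lecam}
If the Hellinger transforms of $(Q_{n,i})_{i\le k}$ converge pointwise to that
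of $(Q_i)_{i\le k}$, then there are Markov kernels $R_n$ with
$\max_i\TV(R_nQ_i,Q_{n,i})\to0$.
\end{lemma}

Write $J_\alpha(\Sigma)=\frac12(\sum_i\alpha_i\Sigma_{ii}-\alpha^\top\Sigma\alpha)$,
and let $e_i$ be the $i$th coordinate vector. The Gaussian experiment
$(N(\Sigma e_i,\Sigma))_i$ has transform $e^{-J_\alpha(\Sigma)}$. Poisson
processes with intensities $(1+g_i)\nu$ have transform
$\exp\int F_\alpha(g)\,d\nu$, where
\begin{equation}\label{eq:F}
F_\alpha(g)=\prod_i(1+g_i)^{\alpha_i}-1-\alpha\cdot g=-J_\alpha(gg^\top)+O(|g|^3)
\end{equation}
for bounded $g$.

\section{The Private Limit Experiment}\label{sec:limit}

Fix $k$, and for each $n$ let $P_1,\dots,P_k$ be arbitrary distributions on
$\cX$. Let $\bar P$ be their average, let $f_i=dP_i/d\bar P$, and let
$g=(f_i-1)_{i\le k}$. Map each $x$ with $g(x)\ne0$ to
\[
(s,u)=\Big(\frac{|g|}{\eps_n+|g|},\ \frac g{|g|}\Big)\in W=[0,1]\times S^{k-1}.
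\]
Thus $u$ records which hypotheses the observation favors, and $s$ compares the
strength of its evidence with $\eps_n$.

\begin{definition}
The \emph{canonical measure} $H_n$ is the image on $W$ of the measure
$n\eps_ns|g|\,d\bar P$.
\end{definition}

The coordinates of $g$ sum to zero. So at each point $|g|\le k$, and
\begin{equation}\label{eq:pair}
|f_i-f_j|\ge|g|/\sqrt k\quad\text{and}\quad f_i+f_j\le k\qquad\text{for some pair }i\ne j .
\end{equation}
Since $\eps_ns|g|\le\min\{|g|^2,\eps_n|g|\}$, the mass of $H_n$ is bounded
whenever all the $nD_{\eps_n}(P_i,P_j)$ are bounded. In that case $(\eps_n,H_n)$
has convergent subsequences, because $W$ is compact.

Suppose that $\eps_n\to\eps\ge0$ and $H_n\to H$ weakly. A \emph{cell} is a
Borel subset of $W$ on which $s$ is bounded away from $0$. In the \emph{limit
experiment}, under hypothesis $i$, one observes
\[
G\sim N(\Sigma e_i,\Sigma),\qquad\text{where }\Sigma=\int_{\{s=0\}}uu^\top dH .
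\]
Independently, one observes an additive process $Y(B)$ indexed by cells, with
independent values on disjoint cells:
\begin{align*}
Y(B)/\eps&\sim\text{Poisson}\Big(\int_B\frac{1-s+\eps su_i}{\eps^2s^2}\,dH\Big)&&\text{if }\eps>0,\\
Y(B)&\sim N\Big(\int_B\frac{u_i}s\,dH,\ \int_B\frac{1-s}{s^2}\,dH\Big)&&\text{if }\eps=0 .
\end{align*}
On $\{s=1\}$ there is no noise. For $v\in\re^J$, put
$\|v\|=\max\{\sum_jv_j^+,\sum_jv_j^-\}$.

\begin{definition}
A \emph{private rule} with values in a finite set $\cA$ consists of disjoint
cells $B_1,\dots,B_J$ and a Markov kernel $\pi$ such that
\begin{equation}\label{eq:rule}
\pi(a\mid z,y)\le e^{\|y-y'\|}\,\pi(a\mid z,y')
\end{equation}
for all $a\in\cA$, $z\in\re^k$ and $y,y'$. Here $y,y'$ range over
$\{0,\eps,2\eps,\dots\}^J$ if $\eps>0$, and over $\re^J$ if $\eps=0$. The rule
draws its output from $\pi(\cdot\mid G,Y)$, where $Y=(Y(B_j))_{j\le J}$.
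\end{definition}

Condition \eqref{eq:rule} is metric privacy \cite{CABP13} in $y$. It places no
restriction on the use of $G$.

Let $\cQ_n$ be the set of lists $(MP_i^n)_{i\le k}$, as $M$ ranges over
$\eps_n$-private algorithms with values in $\cA$. Let $\cQ$ be the closure of
the set of lists of output laws of private rules. Our main result is that these
sets agree in the limit.

\begin{theorem}\label{thm:limit}
If $\eps_n\to\eps$ and $H_n\to H$ weakly, then $\cQ_n\to\cQ$ in Hausdorff
distance, for every finite set $\cA$.
\end{theorem}

The idea is to simulate each side from the other without stretching the
distances that privacy depends on. By Lemma~\ref{lem:poi}, we may replace the
sample with a Poisson process of intensity $n^\pm P_i$. This multiplies $H_n$
by $1+o(1)$, so we drop the superscript and write $\nu_i=nP_i$.

We first transfer cells to the sample space. Given disjoint cells
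$B_1,\dots,B_J$, put $B_0=\{s=0\}$. There are disjoint Borel sets
$B_{n,0},\dots,B_{n,J}$ such that $H_n|_{B_{n,j}}\to H|_{B_j}$ weakly and
$B_{n,j}$ lies in an $o(1)$-neighborhood of $B_j$. To see this, take compact
sets $K_j\subseteq B_j$ with $H(B_j\setminus K_j)<\tau$. Surround them by
disjoint open neighborhoods $U_j$ of radius less than $\tau$, with
$H(\partial U_j)=0$ and $H(U_j\setminus K_j)<\tau$. Then
$H_n|_{U_j}\to H|_{U_j}$, and we let $\tau\to0$ slowly with $n$.

Let $C_j\subseteq\cX$ be the preimage of $B_{n,j}$. Since
$|g|=\eps_ns/(1-s)$, we have
\begin{gather}
\sup_{C_0}|g|=o(\eps_n),\qquad
n\int_{C_0}gg^\top d\bar P=\int_{B_{n,0}}\frac{uu^\top}{1-s}\,dH_n\to\Sigma,\label{eq:small}\\
n\bar P(C_j)=\int_{B_{n,j}}\frac{1-s}{\eps_n^2s^2}\,dH_n,\qquad
\nu_i(C_j)-n\bar P(C_j)=\int_{B_{n,j}}\frac{u_i}{\eps_ns}\,dH_n\quad(j\ge1).\label{eq:counts}
\end{gather}

\begin{algorithm}[h]
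\caption{On input a configuration $x$, a private rule $(B_1,\dots,B_J,\pi)$ and $\sigma>0$:}
\begin{algorithmic}[1]
\STATE Let $G_n$ be the sum of $g$ over the points of $x$ in $C_0$, minus
$n\int_{C_0}g\,d\bar P$, projected onto the range of $\Sigma$.
\STATE For $j\ge1$, let $N_j$ be the number of points in $C_j$. Set
$Y_{n,j}=\eps N_j$ if $\eps>0$, and $Y_{n,j}=\eps_n(N_j-n\bar P(C_j))$ if
$\eps=0$.
\STATE Draw $L$ from the density proportional to $e^{-|l|}$ on the range of $\Sigma$.
\STATE Output a draw from $\pi(\cdot\mid G_n+\sigma L,\ Y_n)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:achieve}
Every element of $\cQ$ is a limit of elements of $\cQ_n$.
\end{lemma}

\begin{proof}
Fix a private rule and $\sigma>0$, and put
$\pi_\sigma(a\mid z,y)=\E\pi(a\mid z+\sigma L,y)$. For $z,z'$ in the range of
$\Sigma$,
\[
\pi_\sigma(a\mid z,y)\le e^{|z-z'|/\sigma+\|y-y'\|}\,\pi_\sigma(a\mid z',y').
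\]
Passing to a neighbor changes $G_n$ by $o(\eps_n)$ and changes $Y_n$ by at most
$(1+o(1))\eps_n$ in $\|\cdot\|$. So Algorithm 1 is $(1+o(1))\eps_n$-private.

Under hypothesis $i$, the mean and covariance of $G_n$ tend to $\Sigma e_i$ and
$\Sigma$, by \eqref{eq:small}. It is a Poisson sum whose jumps tend to zero, so
it converges in law to $G$. If $\eps>0$, then \eqref{eq:counts} shows that the
means of the $N_j$ converge, and $Y_{n,j}\to Y(B_j)$ in law. If $\eps=0$, then
\eqref{eq:counts} gives the limiting mean and variance of $Y_{n,j}$. Its jumps
have size $\eps_n\to0$, so again $Y_{n,j}\to Y(B_j)$.

These variables are independent, and $\pi_\sigma$ is bounded and continuous.
Hence the probability of output $a$ tends to $\E_i\pi_\sigma(a\mid G,Y)$. As
$\sigma\to0$ this tends to $\E_i\pi(a\mid G,Y)$, because $G$ has a density on
the range of $\Sigma$. Lemma~\ref{lem:slack} restores exact $\eps_n$-privacy.
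\end{proof}

\begin{lemma}\label{lem:converse}
Every subsequential limit of elements of $\cQ_n$ lies in $\cQ$.
\end{lemma}

\begin{proof}
Let $M_n$ be $\eps_n$-private, and suppose that $M_n\Poi(\nu_i)\to Q_i$ for
each $i$. Fix $\tau>0$, and choose $\eta\in(0,1/2)$ so that $H$ gives mass less
than $\tau$ to $\{0<s<\eta\}\cup\{1-\eta<s<1\}$. Partition
$\{\eta\le s\le1-\eta\}$ into finitely many \emph{middle} cells, on each of
which $su/(1-s)$ varies by less than $\tau\eta^2$. Partition $\{s=1\}$ into
finitely many \emph{top} cells of diameter less than $\tau$. Discard the cells
of $H$-measure zero and call the others $B_1,\dots,B_J$. If $\eps>0$ there are
no top cells, since $s\le k/(\eps_n+k)$.

\medskip\noindent\emph{Step 1: simplifying the intensities.}
Define $\nu_i'$ as follows. We bound the contribution of each region to
$D_{\eps_n}(\nu_i,\nu_i')$.
\begin{itemize}
\item On $C_0$, let $\nu_i'=\nu_i$.
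\item Outside $\bigcup_{j\ge0}C_j$, let $\nu_i'=n\bar P$. Since
$\min\{|g|^2,\eps_n|g|\}\le2\eps_ns|g|$, this contributes at most $2\tau+o(1)$.
\item For a middle cell, replace $g$ by its $\bar P$-average over $C_j$. As
$g=\eps_nsu/(1-s)$, this changes $g$ by at most $\eps_n(\tau\eta^2+o(1))$. By
\eqref{eq:D1} and \eqref{eq:counts}, the contribution is at most
$\tau H(B_j)+o(1)$.
\item For a top cell, write $f_i=\min_lf_l+|g|v_i$, where
$v_i=u_i-\min_lu_l\ge0$. Replace $v_i$ by its $H$-average $v_{ij}$ over $B_j$.
This changes $v_i$ by at most $2\tau+o(1)$. Since
$n\eps_n\int_{C_j}|g|\,d\bar P\to H(B_j)$, the contribution is at most
$2\tau H(B_j)+o(1)$.
\end{itemize}
By Lemma~\ref{lem:compare}, $M_n\Poi(\nu_i')$ is within $C_H\sqrt\tau+o(1)$ of
$Q_i$, where $C_H$ does not depend on $\tau$.

\medskip\noindent\emph{Step 2: simulating the data.}
A draw from $\Poi(\nu_i')$ is the union of three independent parts.
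\begin{itemize}
\item The points in $C_0$. By \eqref{eq:F}, \eqref{eq:small} and
Lemma~\ref{lem:lecam}, a kernel $R_n$ generates them from $G$ with error $o(1)$.
\item A process whose law does not depend on $i$. Its intensity is $n\bar P$
outside $\bigcup_jC_j$ and $n(\min_lf_l)\bar P$ over the top cells.
\item For each $j\ge1$, a Poisson number $N_j'$ of independent points from a
law $\lambda_j$ that does not depend on $i$. On $C_j$, this law is proportional
to $\bar P$ for a middle cell and to $|g|\bar P$ for a top cell.
\end{itemize}
If $\eps>0$, put $Y_{n,j}'=\eps N_j'$. If $\eps=0$, put
$Y_{n,j}'=\eps_nN_j'-c_j$, where $c_j=n\eps_n\bar P(C_j)$ for a middle cell and
$c_j=-\int_{B_j}\min_lu_l\,dH$ for a top cell. Then $Y_n'\to Y$ in law. For
middle cells this was shown in Lemma~\ref{lem:achieve}, because $N_j'$ has the
law of $N_j$. For top cells, $\eps_nN_j'$ has mean tending to $v_{ij}H(B_j)$
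and variance tending to zero, so $Y_{n,j}'\to\int_{B_j}u_i\,dH$.

Define $\pi_n(\cdot\mid z,y)$ by running $M_n$ on the union of the three parts,
generated as follows. The first is drawn from $R_n(z)$. In the third, the
number of points from $\lambda_j$ is $y_j/\eps$ if $\eps>0$, and
$\lfloor(y_j+c_j)^+/\eps_n\rfloor$ if $\eps=0$. With $G$ and $Y_n'$ independent,
\begin{equation}\label{eq:sim}
M_n\Poi(\nu_i')(a)=\E_i\pi_n(a\mid G,Y_n')+o(1).
\end{equation}
If two vectors of counts differ by $v$, the configurations can be coupled to be
at most $\|v\|$ neighbor steps apart: move as many points as possible, and add
or delete the rest. Therefore, uniformly in all the arguments,
\begin{equation}\label{eq:almost}
\pi_n(a\mid z,y)\le e^{(1+o(1))\|y-y'\|+o(1)}\,\pi_n(a\mid z,y').
\end{equation}

\noindent\emph{Step 3: passing to the limit.}
Take a subsequence along which $\pi_n(a\mid\cdot,y)$ converges weak-$*$ in
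$L^\infty(N(0,\Sigma))$, for every $a$ and every $y$ in a countable dense set.
For $z$ outside a null set, the limit $\pi$ is a probability vector and
satisfies \eqref{eq:rule}. Make it constant on that null set, and extend it to
all $y$ by continuity. This is a private rule.

Under each hypothesis, the law of $G$ is absolutely continuous with respect to
$N(0,\Sigma)$. So $\E_i\pi_n(a\mid G,y)\to\E_i\pi(a\mid G,y)$ on the dense set.
By \eqref{eq:almost}, the convergence is locally uniform in $y$. Hence the
right side of \eqref{eq:sim} tends to $\E_i\pi(a\mid G,Y)$. We have found a
private rule within $C_H\sqrt\tau$ of $(Q_i)$, and $\tau$ was arbitrary.
\end{proof}

All the sets involved lie in one compact set, so the two lemmas prove
Theorem~\ref{thm:limit}.

\section{An Estimator That Attains the Limit}

Let $\Theta\subseteq\re^m$ be bounded and convex. Following Ibragimov and
Has'minskii \cite{IH81}, we replace smoothness by a growth condition. We say
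that the model \emph{has rate} $r_n$ if, for some $A,b>0$ and with
$h=|\theta-\theta'|/r_n$,
\begin{equation}\label{eq:rate}
d_n(\theta,\theta')^2\le Ah^b\ \text{ when }h\le1,\qquad
d_n(\theta,\theta')^2\ge h^b/A\ \text{ when }h\ge1 .
\end{equation}
Such a model has finite dimension, by comparison of volumes. By \eqref{eq:D2},
$d_n$ is bounded when $h$ is bounded.

A \emph{local limit} is given by a subsequence and points
$\theta_{n,1},\dots,\theta_{n,k}\in\Theta$ such that
$(\theta_{n,i}-\theta_{n,1})/r_n\to h_i$, $\eps_n\to\eps$, and the canonical
measures of $(P_{\theta_{n,i}})_i$ converge. Let $\ell\ge0$ be continuous,
nondecreasing and of at most polynomial growth, for example $\ell(t)=t^2$. Put
\[
V=\sup_{\text{local limits}}\ \inf_T\ \max_i\ \E_i\,\ell(|T-h_i|),
\]
where $T$ ranges over private rules with finitely many values in $\re^m$. The
\emph{risk} of an estimator $T_n$ is
$\sup_\theta\E_\theta\,\ell(|T_n-\theta|/r_n)$.

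\begin{theorem}\label{thm:minimax}
Suppose the model has rate $r_n$. For $\eps_n$-private estimators based on $n$
observations, the upper limit of the risk is at least $V$. For every
$\eta\in(0,1)$, there are $\eps_n$-private estimators based on
$n+\lceil\eta n\rceil$ observations for which it is at most $V$.
\end{theorem}

By a diagonal argument, $n+o(n)$ observations suffice. The extra observations
are used for a preliminary estimate, which reduces the problem to boundedly
many hypotheses. For this we apply the exponential mechanism \cite{MT07} to a
tournament of truncated tests, in the manner of $\rho$-estimation \cite{BBS17}
and private hypothesis selection \cite{BKSW19}.

\begin{algorithm}[h]
\caption{On input $x_1,\dots,x_N$, with $\eps_*=\min\{\eps_n,1/2\}$:}
\begin{algorithmic}[1]
\STATE Fix a maximal set $\mathcal N\subseteq\Theta$ of points at mutual
$d_n$-distance at least $1$.
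\STATE For $t,t'\in\mathcal N$, let $\psi_{t,t'}$ be
$(p_{t'}-p_t)/(p_{t'}+p_t)$ truncated to $[-\eps_*,\eps_*]$, with $0/0=0$. Put
$\bar\psi_{t,t'}=\psi_{t,t'}-\frac12(P_t+P_{t'})\psi_{t,t'}$.
\STATE Compute $S(t)=\max_{t'\in\mathcal N}\sum_{l\le N}\bar\psi_{t,t'}(x_l)$.
\STATE Output $\tilde\theta=t$ with probability proportional to $e^{-S(t)/24}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:pilot}
In any model of finite dimension, Algorithm 2 is $\eps_n$-private. If
$\eta n\le N\le n$, then
$\Pr_\theta(d_n(\tilde\theta,\theta)>K)\le C_\eta e^{-c_\eta K^2}$, with
constants that do not depend on $n$, $\theta$ or $K$.
\end{lemma}

\begin{proof}
The set $\mathcal N$ is finite because $d_n\le\sqrt n$. Changing one entry
changes each score by at most $2\eps_n$, which gives privacy.

Let $R=P_\theta$. Choose $t_0\in\mathcal N$ with $d_n(\theta,t_0)<1$, and put
$P=P_{t_0}$ and $D_0=D_{\eps_n}(R,P)<1/n$. Fix $t\in\mathcal N$, and write
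$\psi=\psi_{t_0,t}$ and $D=D_{\eps_n}(P,P_t)$. The definitions give
$P\bar\psi=-D/2$ and $P\psi^2\le D$.

Let $r,p$ be densities of $R,P$. Where $|r-p|\le\eps_*(r+p)$ we have $r\le3p$,
and we use Cauchy--Schwarz. Elsewhere we use $|\psi|\le\eps_*$ and
$r\le|r-p|/\eps_*$. This gives
\[
|(R-P)\psi|\le2\sqrt{D_0D}+D_0\le D/4+5D_0,\qquad R\psi^2\le3D+D_0 .
\]
Since $e^z\le1+z+z^2$ for $|z|\le1$, we get
$Re^{\bar\psi/24}\le e^{D_0-D/192}$. So
$Z_t=\exp(\sum_l\bar\psi_{t_0,t}(X_l)/24)$ satisfies
$\E Z_t\le\exp(1-\eta d_n(t_0,t)^2/192)$.

Let $Z$ be the sum of all the $Z_t$, and let $Z_K$ be the sum over
$d_n(t_0,t)>K$. By finite dimension, $\E Z\le C_\eta$ and
$\E Z_K\le C_\eta e^{-c_\eta K^2}$. Now $e^{S(t_0)/24}\le Z$. Also
$e^{-S(t)/24}\le Z_t$, because $\bar\psi_{t,t_0}=-\bar\psi_{t_0,t}$. Hence
\[
\Pr(d_n(\tilde\theta,t_0)>K)\le\E\min\{1,ZZ_K\}\le\sqrt{\E Z\,\E Z_K}.
\]
Finally, \eqref{eq:D2} lets us replace $t_0$ by $\theta$.
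\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
For the lower bound, fix a local limit. Project $(T_n-\theta_{n,1})/r_n$ onto a
ball that has every $h_i$ in its interior, and round it to a fine finite grid.
For large $n$, the projection does not increase the loss at any $\theta_{n,i}$,
and the rounding changes it arbitrarily little. Now apply
Theorem~\ref{thm:limit}.

For the upper bound, fix $K\ge1$ and $\rho\in(0,1)$. Run Algorithm 2 on the
extra observations. Let $B$ be the Euclidean ball of radius $Kr_n$ around
$\tilde\theta$, and let $\Theta'$ be a maximal $\rho r_n$-separated subset of
$\Theta\cap B$. Its size is bounded. On the other $n$ observations, run an
$\eps_n$-private estimator whose maximum risk over $\Theta'$ is within $1/n$ of
the best possible, and project its output onto $B$. The two stages read
disjoint data, so the whole procedure is $\eps_n$-private.

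The maximum risk over $\Theta'$ is at most $V+o(1)$, uniformly in the value of
$\tilde\theta$. Otherwise we could extract a local limit from a violating
subsequence. Theorem~\ref{thm:limit}, applied to a nearly optimal rule for that
limit, would then give a better estimator.

Suppose $\theta\in B$. Then $\theta$ is within $\rho r_n$ of $\Theta'$, and the
loss is at most $\ell(2K)$. By Lemma~\ref{lem:compare}, the conditional
expected loss is at most
\[
V+C\ell(2K)\sqrt{A\rho^b}+\omega(\rho)+o(1),
\]
where $\omega$ is the modulus of continuity of $\ell$ on $[0,2K]$. If
$\theta\notin B$, the error is at most $2|\tilde\theta-\theta|$. By
Lemma~\ref{lem:pilot} and \eqref{eq:rate},
$\Pr(|\tilde\theta-\theta|>hr_n)\le C_\eta e^{-c_\eta h^b}$ for $h\ge1$. So the
contribution of this event tends to zero as $K\to\infty$, uniformly in $n$ and
$\theta$. Let $\rho\to0$, then $K\to\infty$, and diagonalize.
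\end{proof}

\section{When Privacy Is Free}

\begin{definition}
Privacy is \emph{free} at levels $\eps_n$ if there are $\eps_n$-private
algorithms $M_n$ with values in $\cX^n$ such that
$\sup_\theta\TV(M_nP_\theta^n,P_\theta^n)\to0$.
\end{definition}

If so, every estimator, including the MLE, can be computed from the output of
$M_n$ with a vanishing change in its distribution.

\begin{theorem}\label{thm:free}
For a model of finite dimension, the following are equivalent.
\begin{enumerate}
\item[(a)] Privacy is free at levels $\eps_n$.
\item[(b)] For all sequences $\theta_n,\theta_n'$, every sequence of tests
between them is matched, up to $o(1)$ in both error probabilities, by a
sequence of $\eps_n$-private tests.
\item[(c)] Whenever $d_n(\theta_n,\theta_n')$ is bounded, the densities $p,q$
of $P_{\theta_n},P_{\theta_n'}$ satisfy
\[
n\int_{\{|\log(q/p)|>\eta\eps_n\}}(\sqrt p-\sqrt q)^2\longrightarrow0
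\qquad\text{for every }\eta>0 .
\]
\end{enumerate}
\end{theorem}

It is clear that (a) implies (b). The next two lemmas complete the proof.

\begin{lemma}
In any model, (b) implies (c).
\end{lemma}

\begin{proof}
The idea is that when (c) fails, adding $O(1/\eps_n)$ plausible points moves
the likelihood ratio across a threshold. A private test cannot follow this
change.

Write $P,Q$ for the two laws and suppose that (c) fails. Passing to a
subsequence, and exchanging $P$ and $Q$ if necessary, we have
$n\int_B(\sqrt p-\sqrt q)^2\ge c_0>0$, where $B=\{q>e^{\eta\eps_n}p\}$. Also
$n\Delta(P,Q)$ is bounded. Otherwise (b) would give private tests whose errors
both vanish along a subsequence, contrary to Lemma~\ref{lem:poi} and the first
bound of Lemma~\ref{lem:compare}.

Put $\mu=n^+P$ and $\nu=n^+Q$. The log-likelihood ratio of $\Poi(\nu)$ to
$\Poi(\mu)$ is the sum $\Lambda$ of $\log(q/p)$ over the points. For fixed real
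$v$, the test $1\{\Lambda>v\}$ minimizes $e^v\E_\mu\varphi+\E_\nu(1-\varphi)$.
The Poisson process can be generated, with error $o(1)$, from
$n+\lceil2n^{2/3}\rceil$ observations. The extra observations have the same law
under $P$ and $Q$ up to $o(1)$, so they lower this minimum by $o(1)$. Hence (b)
and Lemma~\ref{lem:poi} give private tests $\varphi_v$ whose excess risk
\[
\int|\varphi_v-1\{\Lambda>v\}|\ |e^v\,d\Poi(\mu)-d\Poi(\nu)|
\]
tends to zero. It follows that, for every $\kappa>0$,
\begin{equation}\label{eq:sharp}
\varphi_v1\{\Lambda\le v-\kappa\}+(1-\varphi_v)1\{\Lambda\ge v+\kappa\}\to0
\quad\text{in probability under }\Poi(\nu).
\end{equation}

Let $X\sim\Poi(\mu\wedge\nu)$ and $Z\sim\Poi((\nu-\mu)|_B)$ be independent, and
let $X'=X\cup Z$. Any intensity $\rho$ with $\mu\wedge\nu\le\rho\le\nu$
satisfies $\int(d\rho/d\nu-1)^2d\nu\le2n^+\Delta(P,Q)$. So the laws of $X$ and
$X'$ have densities that are bounded in $L^2(\Poi(\nu))$, and \eqref{eq:sharp}
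holds at both $X$ and $X'$. By symmetry, the law of $X$ also has a density
bounded in $L^2(\Poi(\mu))$. Since $\Pr_\mu(\Lambda>L)\le e^{-L}$ and
$\Pr_\nu(\Lambda<-L)\le e^{-L}$, the variables $\Lambda(X)$ are tight.

On $B$ we have $q-p\ge(p+q)\tanh(\eta\eps_n/2)$. So the number $|Z|$ of added
points has mean $O(1/\eps_n)$. The increment $I=\Lambda(X')-\Lambda(X)$ lies in
$[0,\infty]$ and satisfies
\[
\E e^{-I}=\exp\Big(-n^+\int_B\frac{(q-p)^2}q\Big)\le e^{-c_0}.
\]
Hence there are $\kappa,L>0$ such that, with probability bounded away from
zero,
\[
I>3\kappa,\qquad|\Lambda(X)|\le L,\qquad\eps_n|Z|\le L .
\]
On this event, one of finitely many fixed multiples $v$ of $\kappa$ satisfies
$\Lambda(X)\le v-\kappa$ and $\Lambda(X')\ge v+\kappa$. For that $v$,
\eqref{eq:sharp} gives $\varphi_v(X)\to0$ and $\varphi_v(X')\to1$ in
probability. But privacy gives $\varphi_v(X')\le e^L\varphi_v(X)$, a
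contradiction.
\end{proof}

\begin{lemma}
In a model of finite dimension, (c) implies (a).
\end{lemma}

\begin{proof}
Split $\Delta$ according to whether $|\log(q/p)|\le\eps_n$. By (c),
\begin{equation}\label{eq:same}
n\Delta(P_\theta,P_{\theta'})\le2d_n(\theta,\theta')^2+o(1),
\end{equation}
uniformly over pairs at bounded $d_n$-distance.

\medskip\noindent\emph{Step 1: finitely many hypotheses.}
Let $n/2\le N\le n$. We claim that, uniformly over sets $\Theta'$ of bounded
size and bounded $d_n$-diameter, an $\eps_n$-private algorithm on $N$
observations reproduces $P_\theta^N$ with error $o(1)$ for all
$\theta\in\Theta'$. It suffices to prove this along subsequences on which
$k=|\Theta'|$ is constant and $\eps_n$ and the canonical measures converge.

By \eqref{eq:pair}, at each point some pair has
$|\log(f_i/f_j)|\ge k^{-3/2}|g|$ and
$(\sqrt{f_i}-\sqrt{f_j})^2\ge|g|^2/(2k^2)$. So (c) gives
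$N\int_{\{|g|>\eta\eps_n\}}|g|^2d\bar P\to0$ for every $\eta>0$. Therefore $H$
is carried by $\{s=0\}$, and $N\int gg^\top d\bar P\to\Sigma$. By \eqref{eq:F},
the Hellinger transform $(1+\bar PF_\alpha(g))^N$ of the sample tends to that
of $G$.

By Lemma~\ref{lem:lecam}, the sample can be generated from $G$ with error
$o(1)$. In turn, $G$ can be generated with arbitrarily small error from a fine
finite quantization of $G$. That quantization is a private rule, so
Theorem~\ref{thm:limit} proves the claim.

\medskip\noindent\emph{Step 2: the whole model.}
Fix $\beta\in(0,1)$. By Lemma~\ref{lem:pilot}, there is $K_0$ such that
Algorithm 2, run on at least $n/2$ observations, is within $K_0$ of $\theta$
with probability at least $1-\beta$. By \eqref{eq:same}, there is
$\eta\in(0,1/4)$ such that, for large $n$, samples of size $\lceil\eta n\rceil$
from parameters within $K_0$ of each other are within $\beta$ in total
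variation. Put $N=n-\lceil\eta n\rceil$.

Run Algorithm 2 on the first $\lceil\eta n\rceil$ observations. For a suitable
constant $K$, the $d_n$-ball of radius $K$ around its output contains $\theta$
with probability at least $1-\beta$. Let $\Theta'$ be a maximal
$\beta$-separated subset of this ball, and apply Step 1 to the other $N$
observations. The stages read disjoint data, so this is $\eps_n$-private. By
Lemma~\ref{lem:compare} and \eqref{eq:same}, the law of the output is within
$C\beta+o(1)$ of $P_\theta^N$.

It remains to restore the sample size. Run Algorithm 2 on the synthetic sample
to get $\hat\theta$, and append $n-N$ independent draws from $P_{\hat\theta}$.
This does not touch the data. By the choice of $K_0$ and $\eta$, it adds at
most $2\beta$ to the error. Now let $\beta\to0$ slowly.
\end{proof}

\begin{corollary}
Consider a fixed model in which every Hellinger ball is covered by a bounded
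number of balls of half the radius. The following are equivalent.
\begin{enumerate}
\item[(i)] Privacy is free at some fixed $\eps$.
\item[(ii)] Privacy is free at some levels $\eps_n\to0$.
\item[(iii)] Whenever
$4n\int(\sqrt{p_{\theta_n}}-\sqrt{p_{\theta_n'}})^2\to\sigma^2<\infty$, the
log-likelihood ratio of $P_{\theta_n'}^n$ to $P_{\theta_n}^n$ converges under
$\theta_n$ to $N(-\sigma^2/2,\sigma^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
For fixed $\eps$, \eqref{eq:D1} shows that the model has finite dimension and
that (c) does not depend on $\eps$. It is then the Lindeberg condition of
Oosterhoff and van Zwet \cite{OZ79}, who proved it necessary and sufficient for
the convergence in (iii). If privacy is free at every fixed $\eps$, a diagonal
argument gives (ii). Finally, (ii) implies (i).
\end{proof}

\section{Examples}\label{sec:ex}

Throughout, $t=|\theta-\theta'|$. Location parameters range over $[0,1]$. To
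obtain an estimator that uses exactly $n$ observations, we apply
Theorem~\ref{thm:minimax} with $\lfloor(1-\eta)n\rfloor$ in place of $n$ and
the same privacy level. In our examples this changes $r_n$ by a factor
$1+O(\eta)+o(1)$, and we let $\eta\to0$.

\paragraph{Regular Models}
Let $\theta\mapsto\sqrt{p_\theta}$ be one-to-one and continuously
differentiable in $L^2$ near a closed ball $\Theta$, with score
$\dot\ell_\theta$ and nonsingular Fisher information. Then $\Delta\asymp t^2$
and $\TV\asymp t$. By \eqref{eq:D1} and \eqref{eq:D3},
$D_\eps\asymp\min\{t^2,\eps t\}$. So the model has rate
$\max\{n^{-1/2},(n\eps_n)^{-1}\}$, and Theorem~\ref{thm:minimax} applies at
every privacy level, including the critical level $\eps_n\asymp n^{-1/2}$.

Let $\theta_n\to\theta$ and $\sqrt n(\theta_n'-\theta_n)\to h$. Then
$\sqrt n(\sqrt q-\sqrt p)\to\frac12(h\cdot\dot\ell_\theta)\sqrt{p_\theta}$ in
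$L^2$. So the image of the measure $n(\sqrt p-\sqrt q)^2$ under
$\sqrt n\log(q/p)$ converges weakly to the image of
$\frac14(h\cdot\dot\ell_\theta)^2P_\theta$ under $h\cdot\dot\ell_\theta$. This
limit is finite, has no atom at zero, and is nonzero for $h\ne0$. Hence privacy
is free if and only if $\eps_n\sqrt n\to\infty$.

\paragraph{A Cusp}
Take translates of the density proportional to $e^{-|x|^\kappa}$, where
$0<\kappa<1/2$. The MLE converges at rate $r_n=n^{-1/(1+2\kappa)}$ to the
maximizer of a fractional Brownian motion with drift \cite{PR68}. We have
$|\log(q/p)|\le t^\kappa$ everywhere, and $|\log(q/p)|\ge(2^\kappa-1)t^\kappa$
on an interval of length $t$ next to the cusp. Scaling the integral
$\int(|x-t|^\kappa-|x|^\kappa)^2dx$ then gives $\Delta\asymp t^{1+2\kappa}$.

Suppose $\eps_n/r_n^\kappa\to\infty$. The bound
$D_\eps\ge c\Delta\min\{1,\eps/t^\kappa\}$ shows that the model has rate $r_n$,
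and the set in (c) is eventually empty. If instead $\eps_n/r_n^\kappa$ is
bounded along a subsequence, then (c) fails at $t=r_n$. So privacy is free if
and only if $\eps_nn^{\kappa/(1+2\kappa)}\to\infty$.

\paragraph{A Density That Vanishes Linearly}
For translates of $xe^{-x}1\{x>0\}$, the MLE is asymptotically normal with
variance $2/(n\log n)$ \cite{Woo72}.

\begin{corollary}
In this model, if $\eps_n\sqrt n\to\infty$, the minimax mean squared error of
$\eps_n$-private estimators is
\[
\frac{1+o(1)}{n\log(\eps_n\sqrt n)} .
\]
\end{corollary}

\begin{proof}
Put $L=\log(\eps_n\sqrt n)$ and $r_n=(nL)^{-1/2}$. The density is
$1$-Lipschitz, and a shift from $0$ to $t$ has log-likelihood ratio
$t+\log(1-t/x)$ for $x>t$. Using the $L^1$ bound of \eqref{eq:D1} for
$x\le2t/\eps_*$ and the $\Delta$ bound for larger $x$, we get
$D_\eps\le Ct^2(1+\log^+(\eps/t))$. Integrating over $2t/\eps_*\le x\le1/2$,
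and also using \eqref{eq:D3}, we get
\[
D_\eps\ge ct\,\Phi(t),\qquad\Phi(t)=\min\{t,\eps\}(1+\log^+(\eps/t)).
\]
Since $\Phi$ is nondecreasing, \eqref{eq:rate} holds with $b=1$.

Consider a local limit, translated so that its smallest parameter is $0$. Split
the line at $x_n=e^{-L}=1/(\eps_n\sqrt n)$. The region $x\le x_n$ contributes
at most $Cn\eps_nr_nx_n=C/\sqrt L\to0$ to the mass of $H_n$. On $x>x_n$ we have
$|g|=O(r_n/x_n)=o(\eps_n)$, and
\[
g_i-g_j=r_n(h_i-h_j)(1-1/x)+o(r_n)(1+1/x)
\]
uniformly. Also $\int_{x_n}^\infty(1\pm1/x)^2xe^{-x}dx=L+O(1)$. Hence $H$ is
carried by $\{s=0\}$, and $\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij}=(h_i-h_j)^2$.
The limit is thus equivalent to observing $N(h_i,1)$ with no constraint. Every
finite set of $h_i$ occurs up to translation, so $V=1$, the minimax squared
error for a normal mean.
\end{proof}

\paragraph{Endpoints and Strong Privacy}
Take translates of $e^{-x}1\{x>0\}$. Under $x\mapsto e^{-x}$, this is the
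uniform distribution with an unknown endpoint. At $t=1/n$, the likelihood ratio
is zero on a set of probability about $1/n$. So (c) fails for every bounded
sequence $\eps_n$.

\begin{corollary}
Let $\Theta=[0,1]$. Suppose that $\TV(P_\theta,P_{\theta'})/t$ is bounded away
from zero and tends uniformly to $\kappa$ as $t\to0$. If $n\eps_n\to\infty$ and
$n\eps_n^2\to0$, the minimax mean squared error of $\eps_n$-private estimators
is $(2+o(1))/(\kappa n\eps_n)^2$. In the exponential location model, where
$\kappa=1$, this holds whenever $n\eps_n\to\infty$ and $\eps_n\to0$.
\end{corollary}

\begin{proof}
The model has rate $r_n=1/(\kappa n\eps_n)$, by \eqref{eq:D1} and
\eqref{eq:D3}. In the exponential case, use $D_\eps\ge\eps_*(1-e^{-t})$ in
place of \eqref{eq:D3}. We claim that in every local limit, for $h_i<h_j$,
\begin{equation}\label{eq:top}
\int_{\{s=1\}}(u_i-u_j)^+dH\ge h_j-h_i .
\end{equation}
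Indeed, $\int(u_i-u_j)^+dH_n=n\eps_n\int s(f_i-f_j)^+d\bar P$. If
$n\eps_n^2\to0$, then $n\eps_n\int(1-s)|g|\,d\bar P\le n\eps_n^2\to0$. So $H$
is carried by $\{s=1\}$, and the integral is $n\eps_n\TV(P_i,P_j)+o(1)$. In the
exponential model, the interval between the two endpoints has $f_j=0$, hence
$s\to1$, and it alone contributes $h_j-h_i+o(1)$.

Partition $\{s=1\}$ into cells by the signs of all the $u_i-u_j$. Under
hypothesis $i$, the vector $Y$ is a constant $y_i$, and \eqref{eq:top} gives
$\|y_i-y_j\|\ge|h_i-h_j|$. So $F(y)=\min_i(h_i+\|y-y_i\|)$ is $1$-Lipschitz and
$F(y_i)=h_i$. Adding standard Laplace noise to $F(Y)$ and rounding gives
private rules with squared error arbitrarily close to $2$. Thus $V\le2$.

The converse is a form of the optimality of Laplace noise under a Lipschitz
constraint \cite{KHP15}. Changing one coordinate at a time gives
$MP^n\le(1+(e^\eps-1)\TV(P,Q))^nMQ^n$ for $\eps$-private $M$ (compare
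\cite{KV18}). By Theorem~\ref{thm:limit}, the output laws of a private rule
therefore satisfy $Q_h\ge e^{-|h-h'|}Q_{h'}$. Let $h$ range over $k$
consecutive multiples of $\rho$, and let $v$ be a positive multiple of $\rho$.
When $h+v$ is in this range, $Q_h(T\ge h+v)\ge e^{-v}Q_{h+v}(T\ge h+v)$, and
similarly on the left. Summing,
\[
\frac1k\sum_hQ_h(|T-h|\ge v)\ge e^{-v}\Big(1-\frac{2v}{k\rho}\Big).
\]
Letting $k\to\infty$ and then $\rho\to0$ gives
$V\ge\int_0^\infty2ve^{-v}dv=2$.
\end{proof}

\end{document}
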